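# The Rayleigh Ratio on $k$-Valued Variables in $\tilde O(mk)$ Time: Replacing Quadratic-Size Cut Graphs by Sparse Residual Graphs

Claude

*Autonomous unpublished manuscript*

Hochbaum (2013) showed that the Rayleigh ratio of a graph, with the balance constraint omitted and two seed nodes fixed, can be minimized over two-valued variables by a parametric minimum cut. That theorem is extended here to variables that each have up to $k$ permitted values. For a graph with $n$ nodes and $m$ edges, and integer weights and values of magnitude at most $U$, an exact minimizer is found with $O(\log n\log^2(nU))$ maximum flow computations on graphs with $O(mk\log n)$ arcs. The expected running time is $\tilde O(mk)$, where $\tilde O$ hides factors polylogarithmic in $m$, $k$, and $U$. The best earlier bound known to us is $\tilde O(mk^2)$. If absolute values are nondecreasing along each set of permitted values, all breakpoints of the parametric problem are found within the same time. Under the strong exponential time hypothesis, no algorithm runs in time $O((m+k)^{2-\epsilon})$, even when all nodes other than the seeds share one set of values. In this sense the product $mk$ is optimal on sparse graphs.

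The algorithm applies to every labeling problem with integer node costs and integer Monge edge costs that can be evaluated in constant time. It evaluates only $\tilde O(k)$ entries of each $k\times k$ cost table.

*Subject classifications:* Rayleigh ratio; minimum cut; Monge matrix; Markov random field; parametric algorithm.

## 1. Introduction

The normalized cut problem asks for a two-valued vector that minimizes a Rayleigh ratio subject to a balance constraint. The spectral method keeps the constraint and allows all real values. Hochbaum (2013) took the opposite course, keeping the two values and dropping the constraint. Her main theorem is that the resulting *discrete Rayleigh ratio* problem, with a source seed and a sink seed, has the complexity of one minimum $s,t$-cut on a graph of the size of the input graph.

We consider the same ratio when a variable may take $k$ values. The question is whether a cut graph of size about $mk$ suffices. The standard construction for $k$-valued variables joins every level of a node to every level of each neighbor. It has order $mk^2$ arcs, so no improvement in flow algorithms can bring the time for solving that graph below $mk^2$.

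We show that this graph never has to be built. What remains of an edge cost after some flow has been sent can be approximated from below by $O(k\log n)$ arcs. A maximum flow through these arcs is valid for the true cost, and polylogarithmically many such flows give an exact optimum.

### 1.1. Notation

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes and $m$ edges. In the Rayleigh ratio problem, $G$ has no isolated nodes. Edge $[i,j]$ has a positive integer weight $w_{ij}$, and node $i$ has a nonnegative integer weight $q_i$. The Laplacian $\mathcal L$ and the diagonal matrix $Q$ are given by
$$
\mathbf y^T\mathcal L\mathbf y=\sum_{[i,j]\in E}w_{ij}(y_i-y_j)^2,\qquad
\mathbf y^TQ\mathbf y=\sum_{i\in V}q_iy_i^2 .
$$
Node $i$ has a sorted set $Y_i$ of $k_i\le k$ integer values. A node with $k_i=1$ is a *seed*. All weights and values have magnitude at most $U$.

Vectors are compared coordinatewise, and $\wedge,\vee$ denote coordinatewise minimum and maximum. A function $g$ is *submodular* if $g(p\wedge p')+g(p\vee p')\le g(p)+g(p')$, and *supermodular* if the reverse inequality holds. A submodular function of two indices is a *Monge matrix*. The symbol $[\![\cdot]\!]$ is the indicator of a condition.

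Maximum flow is used as a subroutine. For a digraph with at most $\mu$ nodes and arcs and integer capacities $\mu^{O(1)}$, an integral maximum flow and a minimum cut can be found in deterministic time $\mu^{1+o(1)}$ (van den Brand et al. 2023). A Las Vegas algorithm finds them in expected time $\mu\log^{O(1)}\mu$ (Wice 2026).

### 1.2. The Problems and Applications

The problem solved here is
$$
(k\text{-DRR})\qquad
\min\left\{\frac{\mathbf y^T\mathcal L\mathbf y}{\mathbf y^TQ\mathbf y}\;:\;y_i\in Y_i\text{ for all }i,\ \ \mathbf y^TQ\mathbf y>0\right\}. \tag{1}
$$
Hochbaum's seeded problem has $Y_{s'}=\{1\}$, $Y_{t'}=\{-b\}$, and $Y_i=\{-b,1\}$ at every other node. For rational $b$, these values are scaled to integers without changing the ratio.

Additional values allow a graded transition between the seeds, as in ordered classification or segmentation into gray levels. For example, take a unit-weight path on nodes $0,\dots,k-1$ with values $\{0,\dots,k-1\}$. Seed its ends with $0$ and $k-1$, and put all node weight on the second seed. The unique optimum is $y_i=i$, and its ratio is smaller by a factor of $k-1$ than that of any two-valued solution.

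The underlying labeling problem, defined in §2, also includes energy minimization in Markov random fields with arbitrary deviation costs and convex separation costs.

### 1.3. Previous Work on Multivalued Cut Problems

For $k=2$, the construction of Hochbaum (2013) generalizes that of Hochbaum (2010) for ratio regions, and uses the parametric flow technique of Gallo et al. (1989). With present flow algorithms this case takes $\tilde O(m)$ expected time.

For general $k$, polynomial solvability of (1) follows by linearizing the ratio and using the layered graphs of Ishikawa (2003) or Ahuja et al. (2004). Schlesinger and Flach (2006) gave such a graph for arbitrary Monge costs. For the cost $(y_i-y_j)^2$, an edge contributes $(k_i-1)(k_j-1)$ nonzero terms to these graphs. Combined with Wice (2026), this gives $\tilde O(mk^2)$, the best previous bound known to us.

There are algorithms whose dependence on $k$ is logarithmic (Hochbaum 2001, Ahuja et al. 2003). They require convex node costs on equally spaced values. The node costs obtained from (1) are concave.

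Ajanthan et al. (2016) showed that an augmenting path algorithm on the layered graph needs to store only $O(k)$ numbers per edge. Kolmogorov (2012) gave a scaling algorithm, also based on augmenting paths, for sums of submodular terms that include terms depending on two cardinalities. Neither obtains a running time near $mk$.

The closest method to ours is that of Axiotis et al. (2021). They minimize a sum of submodular terms by repeatedly replacing each residual term with a directed cut function that approximates it. For a term on $r$ elements, their approximation has $O(r^2)$ arcs and loses a factor polynomial in $r$. We use the same outer scheme, with an approximation for Monge terms in which the number of arcs is nearly linear and the loss is logarithmic.

Two other ingredients are borrowed. The decompositions of §3 are the usual reparametrizations of a labeling problem (see Werner 2007). The point sets of §4 are modeled on shallow cuttings in computational geometry (Matoušek 1992).

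### 1.4. Summary of Main Contributions

1. An exact algorithm for labeling problems with integer Monge edge costs, given constant-time access to the costs. It solves polylogarithmically many flow problems, each with $O(k\log n)$ arcs per edge (Theorem 1).
2. An exact solution of $k$-DRR in expected time $\tilde O(mk)$, or deterministic time $(mk)^{1+o(1)}\log^{O(1)}U$ (Theorem 2).
3. All breakpoints of the parametric problem within the same bounds, when $|y|$ is nondecreasing along every $Y_i$ (Theorem 3).
4. A lower bound, conditional on the strong exponential time hypothesis, that matches the product $mk$ when $m$ and $k$ are both nearly linear in $n$ (Theorem 4).

For constant $k$ the new bounds give no speedup. Unlike Hochbaum's bound for $k=2$, they depend on $\log U$. As in her theorem, the balance constraint is omitted.

### 1.5. Overview and Organization of Paper

Section 2 reduces the ratio to a labeling problem. Section 3 splits each residual edge cost into two monotone parts, and §4 approximates each part by few arcs. The algorithm and its parametric version are in §5. The lower bound is proved in §6, and §7 concludes.

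## 2. The Problems and Their Relationships

Two problems are associated with (1).

- *The $\lambda$-question.* Given $\lambda\ge0$, is $\mathbf y^T\mathcal L\mathbf y-\lambda\,\mathbf y^TQ\mathbf y$ negative for some $\mathbf y$ with $y_i\in Y_i$? Since $\mathbf y^T\mathcal L\mathbf y\ge0$, the answer is yes exactly when a feasible vector of (1) has ratio below $\lambda$.

- *The Monge labeling problem.* Choose labels $x_i\in\{0,\dots,k_i-1\}$ to minimize
$$
F(\mathbf x)=\sum_{i\in V}\theta_i(x_i)+\sum_{e=[i,j]\in E}\theta_e(x_i,x_j). \tag{2}
$$
Each $\theta_e$ is a Monge matrix, and each $\theta_i$ is arbitrary. All costs are integers of magnitude at most $M\ge1$, and each can be evaluated in constant time. Write $F^*$ for the optimal value.

For the second problem we use the parameters
$$
N=\sum_{i\in V}k_i+\sum_{[i,j]\in E}(k_i+k_j),\qquad P=n+2m,\qquad J=\lfloor\log_2P\rfloor+2 .
$$
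Thus $P\le N\le Pk$ and $P<2^{J-1}\le 2P$.

**Lemma 1.** *Problem $k$-DRR reduces to $O(\log(nU))$ Monge labeling problems on $G$, with $M=(nU)^{O(1)}$.*

**Proof.** Let label $a$ of node $i$ stand for the value $y_i(a)$, where $y_i(0)<y_i(1)<\cdots$ are the elements of $Y_i$. For $a<a'$ and $c<c'$, the matrix $\theta(a,c)=(y_i(a)-y_j(c))^2$ satisfies
$$
\theta(a,c)+\theta(a',c')-\theta(a,c')-\theta(a',c)=-2\bigl(y_i(a')-y_i(a)\bigr)\bigl(y_j(c')-y_j(c)\bigr)<0 .
$$
It is therefore Monge, and each rational $\lambda$-question is an instance of (2) after clearing denominators.

The numerator of (1) is an integer of at most $A=4mU^3$, and the denominator is an integer of at most $B=nU^3$. Distinct ratios differ by at least $1/B^2$. Consider $\lambda=\ell/B^2$ for $\ell=0,\dots,AB^2+1$. The first answer is no, and the last is yes unless (1) is infeasible.

Binary search finds an index $\ell$ with answer yes such that $\ell-1$ has answer no. Both the optimal ratio and the ratio of the minimizer found at $\ell$ lie in $[(\ell-1)/B^2,\ell/B^2)$. Hence they are equal. Q.E.D.

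The next lemma explains why we concentrate on seeds and node-dependent value sets. If the only requirement is that $\mathbf y$ be nonconstant, additional values bring nothing new.

**Lemma 2.** *Suppose that every $Y_i$ equals $\{a_1<\dots<a_k\}$. For each nonconstant feasible $\mathbf y$, some nonconstant feasible vector on two consecutive values has ratio at most that of $\mathbf y$.*

**Proof.** For each $\ell$ with $\min_iy_i\le a_\ell<\max_iy_i$, obtain $\mathbf y^{\ell}$ by clipping the entries of $\mathbf y$ to $[a_\ell,a_{\ell+1}]$. Each of these vectors is nonconstant. Since $\sum_\ell|y_i^\ell-y_j^\ell|=|y_i-y_j|$, their numerators sum to at most the numerator of $\mathbf y$. Each $y_i$ equals $y_i^\ell$ for some $\ell$, so their denominators sum to at least the denominator of $\mathbf y$. One of the vectors with positive denominator therefore has no larger ratio. Q.E.D.

## 3. Residual Costs as Sums of Two Monotone Parts

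A *decomposition* of $F$ is an identity
$$
F(\mathbf x)=\beta+\sum_{i\in V}v_i(x_i)+\sum_{e=[i,j]\in E}g_e(x_i,x_j)\qquad\text{for all }\mathbf x, \tag{3}
$$
in which all $v_i$ and $g_e$ are nonnegative and
$$
g_e(a,c)=\theta_e(a,c)-\varphi_e(a)-\psi_e(c).
$$
Every decomposition certifies $\beta\le F^*$. We store only $\beta$ and the vectors $v_i,\varphi_e,\psi_e$, which amount to $O(N)$ numbers. Each $g_e$ is Monge, and any of its entries is available in constant time. The decomposition is *tight* if each $g_e$ has a zero in every row and every column.

**Lemma 3.** *A decomposition can be made tight in $O(N)$ operations without changing $\beta$.*

**Proof.** All row minima of an $r\times r'$ Monge matrix, with their positions, can be found in $O(r+r')$ evaluations and operations (Aggarwal et al. 1987). For $e=[i,j]$, subtract from each row $a$ of $g_e$ its minimum, by increasing $\varphi_e(a)$, and add that minimum to $v_i(a)$. Then do the same for the columns, using $\psi_e$ and $v_j$. The second step does not change a column that already contains a zero, so every row retains one. Q.E.D.

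Fix an edge $[i,j]$ of a tight decomposition and write $g=g_e$. Let $z(a)$ be the last column in which row $a$ has a zero. Let $z'(c)$ be the last row in which column $c$ has a zero. The same matrix-searching algorithm finds these positions when the orders of both rows and columns are reversed. Define
$$
g^+(a,c)=g(a,c)\,[\![c>z(a)]\!],\qquad g^-(a,c)=g(a,c)\,[\![a>z'(c)]\!].
$$

**Lemma 4.** *We have $g=g^++g^-$. The functions*
$$
h^+(a,c)=g^+(k_i-1-a,\,c),\qquad h^-(a,c)=g^-(a,\,k_j-1-c)
$$
*are nonnegative, nondecreasing in both arguments, and supermodular.*

**Proof.** Because $g$ is nonnegative and submodular, its zeros are closed under $\wedge$ and $\vee$. Consider the zeros $(a,z(a))$ and $(z'(c),c)$. If $c>z(a)$ and $a>z'(c)$, their join is $(a,c)$, which contradicts the definition of $z(a)$. If $c\le z(a)$ and $a\le z'(c)$, their meet is $(a,c)$, so $g(a,c)=0$. This proves $g=g^++g^-$.

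We claim that
$$
g^+(a,c)=\min\{g(a',c'):a'\le a,\ c'\ge c\}. \tag{4}
$$
If $c\le z(a)$, both sides are zero. Otherwise $a\le z'(c)$, as just shown. Take $a'\le a$ and $c'\ge c$.

The Monge inequality on rows $a',z'(c)$ and columns $c,c'$ gives $g(a',c)\le g(a',c')$, since $g(z'(c),c)=0$. On rows $a',a$ and columns $z(a),c$, it gives $g(a,c)\le g(a',c)$, since $g(a,z(a))=0$. Thus the minimum in (4) is $g(a,c)$, as claimed.

By (4), $g^+$ is nonincreasing in $a$ and nondecreasing in $c$. To see that it is Monge, let $a\le a'$ and $c\le c'$. Let $p$ and $p'$ attain the minimum in (4) for $(a,c')$ and $(a',c)$, respectively. Then $p\wedge p'$ is admissible for $(a,c)$, and $p\vee p'$ is admissible for $(a',c')$. Hence
$$
g^+(a,c)+g^+(a',c')\le g(p\wedge p')+g(p\vee p')\le g^+(a,c')+g^+(a',c).
$$
Reversing the first index now gives the assertions for $h^+$. Those for $h^-$ follow by transposition. Q.E.D.

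## 4. The Sparse Approximation

In this section, $h$ is a nonnegative, nondecreasing, supermodular function on $\{0,\dots,k_i-1\}\times\{0,\dots,k_j-1\}$. For a point set $R$, let $n_R(p)$ be the number of points $r\in R$ with $r\le p$. We approximate $h$ by a weighted sum of such counts. Each point will become one arc.

**Lemma 5.** *For every $\tau>0$, one can find in $O(k_i+k_j)$ evaluations and operations a set $R$ of at most $\min\{k_i,k_j\}$ points such that, for every $p$:*

1. *if $h(p)\ge2\tau$, then $n_R(p)\ge1$;*
2. *$\tau\,n_R(p)\le h(p)$.*

**Proof.** List the minimal points $p_1,\dots,p_L$ of $\{p:h(p)\ge2\tau\}$ with first coordinates increasing. Their second coordinates decrease, so $L\le\min\{k_i,k_j\}$. The least second coordinate at which $h$ reaches $2\tau$ is nonincreasing in the first coordinate. One monotone walk through the grid therefore finds the list.

Partition the list greedily into consecutive blocks. A block that starts at $p_\alpha$ ends at $p_{\alpha'}$, where $\alpha'\ge\alpha$ is the largest index with $h(p_\alpha\wedge p_{\alpha'})\ge\tau$. This quantity is nonincreasing in $\alpha'$, so one scan finds all blocks.

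For block $\ell$, let $u_\ell$ be its first point, and let $r_\ell$ be the meet of its first and last points. Put $R=\{r_1,r_2,\dots\}$. By construction,
$$
h(u_\ell)\ge2\tau,\qquad h(r_\ell)\ge\tau,\qquad h(u_\ell\wedge u_{\ell+1})<\tau . \tag{5}
$$
Every point of block $\ell$ is at least $r_\ell$, which proves the first assertion.

For the second assertion, the points $r_\ell$ also have increasing first coordinates and decreasing second coordinates. Those below $p$ are therefore consecutive, say $r_d,\dots,r_{d'}$. If there is at most one of them, the assertion follows from (5) and $h\ge0$.

Suppose that $d'>d$. For $d<\ell\le d'$, the point $u_\ell$ has the first coordinate of $r_\ell$, and its second coordinate is smaller than that of $r_{\ell-1}$. Hence $u_\ell\le p$. Set $\sigma_\ell=u_{d+1}\vee\dots\vee u_\ell$. Since $\sigma_\ell\wedge u_{\ell+1}=u_\ell\wedge u_{\ell+1}$, supermodularity and (5) give
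$$
h(\sigma_{\ell+1})\ge h(\sigma_\ell)+h(u_{\ell+1})-h(u_\ell\wedge u_{\ell+1})\ge h(\sigma_\ell)+\tau .
$$
Starting from $h(\sigma_{d+1})\ge2\tau$, we obtain $h(p)\ge h(\sigma_{d'})\ge(d'-d+1)\tau$. Q.E.D.

Now fix a unit $\gamma>0$. For $\ell=0,\dots,J-1$, let $R_\ell$ be the set given by Lemma 5 for $\tau_\ell=2^\ell J\gamma$. Define
$$
\hat h(p)=\gamma\sum_{\ell=0}^{J-1}2^\ell\,n_{R_\ell}(p).
$$

**Lemma 6.** *For every $p$, we have $0\le\hat h(p)\le h(p)$. If $\hat h(p)<2^{J-1}\gamma$, then*
$$
h(p)\le4J\,\hat h(p)+2J\gamma . \tag{6}
$$

**Proof.** By the second assertion of Lemma 5, each of the $J$ summands of $\hat h(p)$ is at most $h(p)/J$.

Inequality (6) is immediate if $h(p)<2\tau_0=2J\gamma$. Otherwise, let $\ell\le J-1$ be the largest index with $2\tau_\ell\le h(p)$. The first assertion of Lemma 5 gives $\hat h(p)\ge2^\ell\gamma$, so $\ell<J-1$. Hence $h(p)<2\tau_{\ell+1}=4J\cdot2^\ell\gamma\le4J\hat h(p)$. Q.E.D.

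For a node cost we use
$$
\hat v_i(a)=\gamma\min\{\lfloor v_i(a)/\gamma\rfloor,\;2^{J-1}\}.
$$
Both conclusions of Lemma 6 hold for the pair $v_i,\hat v_i$ as well.

## 5. The Algorithm Solving the $k$-Valued Rayleigh Ratio Problem

Consider a tight decomposition and a unit $\gamma$ that satisfy
$$
F^*-\beta\le12JP\gamma . \tag{7}
$$
By (3) and Lemma 4, $F-\beta$ is a sum of $P$ nonnegative terms: one for each node and two for each edge. Replace each term by its approximation from §4, and call the resulting sum $\hat F$. Then $\hat F\le F-\beta$.

We represent $\hat F/\gamma$ by an $s,t$ graph $G_\gamma$. Its other nodes are the pairs $(i,a)$ with $1\le a\le k_i-1$. We identify $(i,0)$ with $s$ and $(i,k_i)$ with $t$. A labeling $\mathbf x$ corresponds to the source set $S(\mathbf x)=\{(i,a):a\le x_i\}$. The arcs are as follows, with parallel arcs permitted.

- For $0\le a\le k_i-1$, there is an arc from $(i,a)$ to $(i,a+1)$ of capacity $\hat v_i(a)/\gamma$.
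- For $1\le a\le k_i-2$, there is a *reverse arc* from $(i,a+1)$ to $(i,a)$ of capacity $12JP+1$.
- For each edge $[i,j]$ and each point $(a,c)$ in the set $R_\ell$ of its function $h^+$, there is an arc from $(j,c)$ to $(i,k_i-a)$ of capacity $2^\ell$.
- For each edge $[i,j]$ and each point $(a,c)$ in the set $R_\ell$ of its function $h^-$, there is an arc from $(i,a)$ to $(j,k_j-c)$ of capacity $2^\ell$.

An arc of the third kind leaves $S(\mathbf x)$ exactly when $(a,c)\le(k_i-1-x_i,\,x_j)$. An arc of the fourth kind does so exactly when $(a,c)\le(x_i,\,k_j-1-x_j)$. Consequently the cut with source set $S(\mathbf x)$ has capacity $\hat F(\mathbf x)/\gamma$.

By (7), one of these cuts has capacity at most $12JP$. No minimum cut therefore contains a reverse arc, and every minimum cut has source set $S(\hat{\mathbf x})$ for some labeling $\hat{\mathbf x}$.

**Lemma 7.** *Let $f$ be an integral maximum flow in $G_\gamma$, of value $|f|$, and let $S(\hat{\mathbf x})$ be the source set of a minimum cut.*

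1. *In $O(NJ)$ operations one can obtain a decomposition with constant $\beta+\gamma|f|$.*
2. *If $|f|\le P$, then $F(\hat{\mathbf x})-\beta\le6JP\gamma$.*

**Proof.** For every labeling $\mathbf x$, flow conservation gives
$$
\gamma|f|=\sum_{(p,p')}\gamma f(p,p')\bigl([\![p\in S(\mathbf x)]\!]-[\![p'\in S(\mathbf x)]\!]\bigr), \tag{8}
$$
where the sum is over the arcs of $G_\gamma$. A summand is at most $\gamma$ times the capacity of its arc if the arc leaves $S(\mathbf x)$. Otherwise it is nonpositive.

Group the summands by the node or edge of $G$ that created the arc. The arcs of node $i$ contribute a function $\eta_i(x_i)$ with $\eta_i\le\hat v_i\le v_i$.

For an arc of edge $e=[i,j]$, one indicator in (8) depends only on $x_i$ and the other only on $x_j$. These arcs therefore contribute a function of the form $\varphi'_e(x_i)+\psi'_e(x_j)$. It is at most the sum of the two approximations for $e$, and hence at most $g_e(x_i,x_j)$. Prefix sums give all the vectors $\eta_i,\varphi_e',\psi_e'$ in $O(NJ)$ operations.

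Subtract $\eta_i$ from $v_i$, add $\varphi'_e$ and $\psi'_e$ to $\varphi_e$ and $\psi_e$, and add $\gamma|f|$ to $\beta$. Nonnegativity is preserved by the preceding inequalities, and (3) is preserved by (8). This proves the first assertion.

If $|f|\le P$, then $\hat F(\hat{\mathbf x})\le P\gamma<2^{J-1}\gamma$. Thus (6) applies at $\hat{\mathbf x}$ to each of the $P$ terms. Summing gives
$$
F(\hat{\mathbf x})-\beta\le4J\hat F(\hat{\mathbf x})+2JP\gamma\le6JP\gamma .
$$
Q.E.D.

The algorithm is now as follows.

> *Step 0.* Set $v_i=\theta_i+M$, $g_e=\theta_e+M$, and $\beta=-(n+m)M$. Let $\gamma$ be the least power of two that is at least $M$.
>
> *Step 1.* Make the decomposition tight and construct $G_\gamma$. Find a maximum flow $f$ and a minimum cut with source set $S(\hat{\mathbf x})$.
>
> *Step 2.* If $|f|>P$, update the decomposition by Lemma 7 and return to Step 1.
>
> *Step 3.* If $6JP\gamma<1$, output $\hat{\mathbf x}$. Otherwise halve $\gamma$ and return to Step 1.

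**Theorem 1.** *The Monge labeling problem is solved exactly with $O(\log P\,\log(PM))$ maximum flow computations. Each is on a graph with at most $\sum_ik_i+2$ nodes, $O(N\log P)$ arcs, and integer capacities $O(P\log P)$. The remaining work is deterministic. It consists of $O(N\log P)$ cost evaluations and arithmetic operations per flow computation, on numbers of $O(\log(NM))$ bits.*

**Proof.** Initially $F^*-\beta\le2PM\le2P\gamma$, so (7) holds. Step 2 only increases $\beta$. On reaching Step 3, Lemma 7 gives
$$
F^*-\beta\le F(\hat{\mathbf x})-\beta\le6JP\gamma,
$$
so (7) holds after $\gamma$ is halved. At termination, $F(\hat{\mathbf x})<\beta+1\le F^*+1$. Since $F$ is integer valued, $\hat{\mathbf x}$ is optimal.

Each update in Step 2 increases $\beta$ by more than $P\gamma$, and $\beta$ never exceeds $F^*$. By (7), there are fewer than $12J$ updates for each value of $\gamma$. There are $O(\log(PM))$ such values. The graph sizes and the work per iteration follow from Lemmas 3, 5, and 7.

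It remains to bound the numbers. Each is an integer multiple of $\min\{1,\gamma\}$, and $\gamma=\Omega(1/(JP))$ throughout. By nonnegativity in (3), every entry of $v_i$ or $g_e$ is at most $\max F-\beta\le2PM$. An iteration changes an entry of $\varphi_e$ or $\psi_e$ by at most $2PM$ plus $\gamma$ times the total capacity of the arcs of $e$. All magnitudes therefore remain $(NM)^{O(1)}$. Q.E.D.

**Theorem 2.** *Problem $k$-DRR is solved exactly with $O(\log n\,\log^2(nU))$ maximum flow computations on graphs with $O(nk)$ nodes, $O(mk\log n)$ arcs, and integer capacities $O(m\log n)$. The total time is $\tilde O(mk)$ in expectation, or $(mk)^{1+o(1)}\log^{O(1)}U$ deterministically.*

**Proof.** Apply Theorem 1 to the instances of Lemma 1, for which $P=O(m)$ and $N=O(mk)$. Then use the flow algorithms cited in §1.1. Q.E.D.

**Remark 1.** Lemma 1 uses only the Monge property, the nonnegativity of the numerator, and bounds on the numbers. Theorem 2 therefore also holds for directed graphs with numerator $\sum_{(i,j)}w_{ij}\max\{y_i-y_j,0\}^2$. It also holds for a symmetric integer matrix $Q$ with nonnegative off-diagonal entries and all entries of magnitude at most $U$, if each nonzero off-diagonal pair is counted as an edge.

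### 5.1. Solving for All Values of $\lambda$ Efficiently

For two values, the solutions of the linearized problem are nested, and a single parametric computation finds all of them. We obtain the analogue for $k$ values under the condition
$$
|y_i(0)|\le|y_i(1)|\le\dots\le|y_i(k_i-1)|\qquad\text{for every }i. \tag{9}
$$
This covers all sets of nonnegative values. It also covers $\{-b,1\}$ for every $b\ge0$, after replacing $\mathbf y$ by $-\mathbf y$ when $b>1$.

Write $D(\mathbf x)=\mathbf y^TQ\mathbf y$ and $F_\lambda(\mathbf x)=\mathbf y^T\mathcal L\mathbf y-\lambda D(\mathbf x)$, where $\mathbf y$ is the vector of values for the labeling $\mathbf x$. Let $\Phi(\lambda)=\min_{\mathbf x}F_\lambda(\mathbf x)$. The proof below combines Theorem 1 with the standard monotonicity argument of Topkis (1978) and bisection of the parameter range.

**Theorem 3.** *Under (9), all breakpoints of $\Phi$ on $\lambda\ge0$ can be computed within the time bounds of Theorem 2. The computation also gives a nondecreasing sequence of labelings, represented by its label increments, that contains a minimizer for every $\lambda\ge0$.*

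**Proof.** Since $F_\lambda$ is submodular, it has a least minimizer $\mathbf x(\lambda)$. For $\lambda\le\lambda'$, put $\mathbf x=\mathbf x(\lambda)$ and $\mathbf x'=\mathbf x(\lambda')$. By (9), $D$ is nondecreasing, so
$$
F_\lambda(\mathbf x\wedge\mathbf x')-F_\lambda(\mathbf x)
\le F_\lambda(\mathbf x')-F_\lambda(\mathbf x\vee\mathbf x')
\le F_{\lambda'}(\mathbf x')-F_{\lambda'}(\mathbf x\vee\mathbf x')\le0 .
$$
Thus $\mathbf x\le\mathbf x'$. For rational $\lambda$, the least minimizer is found by Theorem 1: clear denominators, multiply the objective by $nk+1$, and add $\sum_ix_i$.

Take $A$ and $B$ from Lemma 1. Every breakpoint is at most $A$ and has denominator at most $B$. The grid
$$
\lambda_\ell=\ell/(2B^2),\qquad1\le\ell\le2B^2(A+1),
$$
therefore meets the interior of every linear piece of $\Phi$. A minimizer at an interior point is optimal on the whole piece. It suffices to find, for each pair $(i,a)$ with $a\ge1$, the first index $\ell$ at which $x_i(\lambda_\ell)\ge a$. If there is none, we use the index following the grid.

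Proceed recursively. A call receives an interval of indices and bounds $\mathbf x^-\le\mathbf x^+$ that hold for all $\mathbf x(\lambda_\ell)$ in that interval. It is responsible for the pairs with $x_i^-<a\le x_i^+$, and it is omitted if there are none.

The call computes the least minimizer $\mathbf x$ at the middle index, within the given bounds. It recurses on the earlier indices with bounds $\mathbf x^-,\mathbf x$, and on the later indices with bounds $\mathbf x,\mathbf x^+$. A call with an empty interval $[\ell,\ell-1]$ assigns index $\ell$ to its pairs. The depth is $O(\log(nU))$.

A node with $x_i^-=x_i^+$ is fixed, and its edge costs are added to the node costs of its unfixed neighbors. The bounds are stored in global arrays and changed only at unfixed nodes. With $\deg(i)$ the number of edges at $i$, both the size of a call's instance and the time to construct it are
$$
O\Bigl(\sum_i(\deg(i)+1)(x_i^+-x_i^-)\Bigr).
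$$
Each pair $(i,a)$ belongs to at most one call at each depth. These sizes therefore total $O(N)$ per depth, and Theorem 1 gives the required time.

Finally, sort the pairs by their assigned indices, breaking ties by $a$. Update the numerator and denominator after each label increment, in $O(N)$ operations altogether. The lower envelope of the resulting lines is $\Phi$. Q.E.D.

## 6. A Conditional Lower Bound

If all nodes other than the seeds share one value set, an instance is described by $O(m+k)$ numbers. We show that the product $mk$ is nevertheless needed.

The *orthogonal vectors* problem asks whether two lists of $\nu$ binary vectors contain a pair, one from each list, with inner product zero. Assume the strong exponential time hypothesis (SETH), for randomized algorithms. Then for each $\epsilon>0$ there is a constant $C$ such that this problem cannot be solved in time $O(\nu^{2-\epsilon})$ in dimension $C\log\nu$ (Williams 2005).

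**Theorem 4.** *Assuming SETH, for no $\epsilon>0$ can $k$-DRR be solved in time $O((m+k)^{2-\epsilon})$. This holds even if there are two seeds, all other nodes share one value set, $m$ and $k$ are $O(n\log n)$, and $U=n^{O(1)}$.*

**Proof.** Let the lists be $\mathbf a_1,\dots,\mathbf a_\nu$ and $\mathbf b_1,\dots,\mathbf b_\nu$, in dimension $\omega\ge2$. Append to each $\mathbf a_j$ its complement, and append zeros to each $\mathbf b_\ell$. The dimension becomes $d=2\omega$, each $\mathbf a_j$ has exactly $\omega$ ones, and the inner products $I_{j\ell}=\mathbf a_j\cdot\mathbf b_\ell$ are unchanged.

Let $|\mathbf b_\ell|$ be the number of ones in $\mathbf b_\ell$, and define
$$
K_\ell=\omega^2|\mathbf b_\ell|+\sum_{j=1}^{\nu}\bigl(\omega+(\omega^2-2\omega)I_{j\ell}\bigr),\qquad K=\max_\ell K_\ell\ge\omega .
$$
All $K_\ell$ can be computed in $O(\nu d)$ operations from $\sum_j\mathbf a_j$. Put $\sigma=8K$ and $s_\ell=\lfloor\sigma\sqrt{K-K_\ell}\rfloor$. Then
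$$
\sigma^2(K-\tfrac14)\le s_\ell^2+\sigma^2K_\ell\le\sigma^2K. \tag{10}
$$

*The graph and the values.* Let $H$ have a hub, a node for each of the $d$ coordinates, a correction node, and a node for each $\mathbf a_j$. Join the hub to the correction node and to all coordinate nodes. Join the node of $\mathbf a_j$ to the coordinates at which $\mathbf a_j$ is one. The graph $H$ is connected.

Each node $i$ has a class $\kappa(i)$. For each index $\ell$, each class has the following permitted offsets, all in $[0,\sigma K]$.

| Node | Class | Offsets at index $\ell$ |
|---|---|---|
| Hub | $0$ | $0$ |
| Coordinate $c$ | $c$ | $\sigma\omega\,\mathbf b_\ell(c)$ |
| Correction node | $d+1$ | $s_\ell$ |
| Node of $\mathbf a_j$ | $d+2$ | $0$ or $\sigma$ |

Set $\Theta=3\sigma K$, $Z=(\nu+1)\Theta$, and $\Lambda=2Z$. The common value set consists of all numbers $\kappa\Lambda+\ell\Theta+\delta$, where $\delta$ is an offset of class $\kappa$ at index $\ell\in\{1,\dots,\nu\}$, together with $\pm\Gamma$. Here $\Gamma\ge(d+3)\Lambda$ is a multiple of $\Lambda$ chosen below. We assign index $0$ and offset $0$ to the values $\pm\Gamma$.

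Put $o_i=\kappa(i)\Lambda$ and $\xi_i=y_i-o_i$, and let
$$
\mathcal E(\mathbf y)=\sum_{[i,j]\in E(H)}(\xi_i-\xi_j)^2 .
$$
Call $\mathbf y$ *regular* if all nodes of $H$ take values of their own classes with one common index $\ell\ge1$.

*Irregular vectors.* Each $\xi_i$ is a multiple of $\Lambda$ plus a remainder $\ell\Theta+\delta\in[0,Z)$. If the two ends of an edge have different multiples or different indices, then $|\xi_i-\xi_j|\ge2\sigma K$. Suppose that $\mathcal E(\mathbf y)<4\sigma^2K^2$. By connectivity, all nodes have the same multiple and the same index.

The index is not $0$, because the values at the hub and at coordinate $1$ would then differ by $\Lambda$ and both belong to $\{\pm\Gamma\}$. The multiple is nonnegative because the hub has the least class. It is nonpositive because the vector nodes have the greatest class. Thus $\mathbf y$ is regular. Every irregular vector therefore has $\mathcal E\ge4\sigma^2K^2$.

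*Regular vectors.* At index $\ell$, the edges at the hub contribute $s_\ell^2+\sigma^2\omega^2|\mathbf b_\ell|$ to $\mathcal E$. The edges at the node of $\mathbf a_j$ contribute $\sigma^2\omega^2I_{j\ell}$ for offset $0$, and $\sigma^2(\omega+(\omega^2-2\omega)I_{j\ell})$ for offset $\sigma$. The second choice is better when $I_{j\ell}\ge1$. When $I_{j\ell}=0$, the first is better by $\sigma^2\omega$. Hence the minimum of $\mathcal E$ at index $\ell$ is
$$
s_\ell^2+\sigma^2K_\ell-\sigma^2\omega\,|\{j:I_{j\ell}=0\}| .
$$
By (10), an orthogonal pair gives a regular vector with $\mathcal E\le\sigma^2(K-1)$. If there is no such pair, every vector has $\mathcal E\ge\sigma^2(K-\frac14)$.

*The Rayleigh ratio.* Let $\mathcal L_H$ be the unit-weight Laplacian of $H$. Put $\mu=|V(H)|Z^2$ and $\alpha_i=\mu(\mathcal L_H\mathbf o)_i+o_i$. Choose $\Gamma$ to be the least multiple of $\Lambda$ that is at least $(d+3)\Lambda$ and exceeds every $|\alpha_i|$.

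Give each edge of $H$ weight $2\Gamma\mu$. Add seeds $s'$ and $t'$ with values $\Gamma$ and $-\Gamma$. Join each node $i$ of $H$ to them by edges of weights $\Gamma+\alpha_i$ and $\Gamma-\alpha_i$, respectively.

At $\mathbf y=\mathbf o$, half the derivative of the numerator with respect to $y_i$ is
$$
2\Gamma\mu(\mathcal L_H\mathbf o)_i+2\Gamma o_i-2\Gamma\alpha_i=0 .
$$
Consequently, with $C_0$ the value of the numerator at $\mathbf o$,
$$
\mathbf y^T\mathcal L\mathbf y=C_0+2\Gamma\mu\Bigl(\mathcal E(\mathbf y)+\frac1\mu\sum_{i\in V(H)}\xi_i^2\Bigr).
$$
The second term in parentheses is nonnegative, and it is at most $1$ for regular vectors. Set $q_{s'}=1$ and all other node weights to zero. Since $\sigma\ge8$, the optimal ratio is less than
$$
\bigl(C_0+2\Gamma\mu\sigma^2(K-\tfrac12)\bigr)/\Gamma^2
$$
exactly when there is an orthogonal pair.

The instance has $n=\nu+d+4$ and $m,k=O(\nu d)$. Its numbers are $(\nu d)^{O(1)}$, and it is constructed in $\tilde O(\nu d)$ time. For $d=O(\log\nu)$, an algorithm with the stated running time would solve orthogonal vectors in time $O(\nu^{2-\epsilon/2})$, contradicting SETH. Q.E.D.

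## 7. Conclusions

The discrete Rayleigh ratio theorem extends from two values to $k$ values with a running time that grows linearly in $k$, up to logarithmic factors. The same holds for Monge labeling problems in general. The saving over the layered cut graph comes from approximating the residual costs anew after each flow computation, so that a sparse graph suffices at every stage.

The lower bound uses sparse graphs and unevenly spaced values. It does not exclude a faster algorithm for equally spaced values, or a bound of $\tilde O(m+nk)$ on dense graphs. We also do not obtain a strongly polynomial bound that is nearly linear in $mk$. The algorithm has not been tested experimentally.

## References

Aggarwal A, Klawe MM, Moran S, Shor P, Wilber R (1987) Geometric applications of a matrix-searching algorithm. *Algorithmica* 2:195–208.

Ahuja RK, Hochbaum DS, Orlin JB (2003) Solving the convex cost integer dual network flow problem. *Management Sci.* 49(7):950–964.

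Ahuja RK, Hochbaum DS, Orlin JB (2004) A cut-based algorithm for the nonlinear dual of the minimum cost network flow problem. *Algorithmica* 39(3):189–208.

Ajanthan T, Hartley R, Salzmann M (2016) Memory efficient max flow for multi-label submodular MRFs. *Proc. IEEE Conf. Comput. Vision and Pattern Recognition*.

Axiotis K, Karczmarz A, Mukherjee A, Sankowski P, Vladu A (2021) Decomposable submodular function minimization via maximum flow. *Proc. Internat. Conf. Machine Learning*.

Gallo G, Grigoriadis MD, Tarjan RE (1989) A fast parametric maximum flow algorithm and applications. *SIAM J. Comput.* 18(1):30–55.

Hochbaum DS (2001) An efficient algorithm for image segmentation, Markov random fields and related problems. *J. ACM* 48(4):686–701.

Hochbaum DS (2010) Polynomial time algorithms for ratio regions and a variant of normalized cut. *IEEE Trans. Pattern Anal. Machine Intelligence* 32(5):889–898.

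Hochbaum DS (2013) A polynomial time algorithm for Rayleigh ratio on discrete variables: Replacing spectral techniques for expander ratio, normalized cut, and Cheeger constant. *Oper. Res.* 61(1):184–198.

Ishikawa H (2003) Exact optimization for Markov random fields with convex priors. *IEEE Trans. Pattern Anal. Machine Intelligence* 25(10):1333–1336.

Kolmogorov V (2012) Minimizing a sum of submodular functions. *Discrete Appl. Math.* 160(15):2246–2258.

Matoušek J (1992) Reporting points in halfspaces. *Comput. Geometry* 2(3):169–186.

Schlesinger D, Flach B (2006) Transforming an arbitrary minsum problem into a binary one. Technical report, Technische Universität Dresden.

Topkis DM (1978) Minimizing a submodular function on a lattice. *Oper. Res.* 26(2):305–321.

van den Brand J, Chen L, Kyng R, Liu YP, Peng R, Probst Gutenberg M, Sachdeva S, Sidford A (2023) A deterministic almost-linear time algorithm for minimum-cost flow. *Proc. IEEE Sympos. Foundations Comput. Sci.*

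Werner T (2007) A linear programming approach to max-sum problem: A review. *IEEE Trans. Pattern Anal. Machine Intelligence* 29(7):1165–1179.

Wice A (2026) Maximum flow and minimum-cost flow in near-linear time. Preprint, arXiv:2612.21496.

Williams R (2005) A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.* 348(2–3):357–365.
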